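# Burke's Collaring SQP Method Can Cycle on Quadratic Data over Every Curved Convex Set

Claude

*Autonomous unpublished manuscript*

Burke's collaring method accepts constraints $g(x)\in C$ for any closed convex set $C$, and each of its bounded runs has at least one stationary cluster point. We determine the semialgebraic sets $C$ for which all cluster points of bounded runs are stationary whenever $g$ is analytic. They are exactly the polyhedral ones. For every other semialgebraic $C$ we construct a quadratic map $g$ and a strongly convex quadratic objective on which the method fails from an open set of starting points. With a fixed matrix, a fixed collar parameter, and an Armijo constant of at most $1/2$, it takes unit steps and alternates in the limit between the global solution and a feasible point that is not stationary. No choice of penalty parameters that meets the method's descent condition prevents this. The failure is impossible if $g$ is affine or if an error bound with exponent above $1/2$ holds, and both limits are sharp. For semialgebraic norms it is also removed by letting one radius shrink with the constraint violation.

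## 1. INTRODUCTION

This paper concerns the problem

$$\text{NLP:}\qquad \text{minimize } f(x)\quad\text{subject to } g(x)\in C \text{ and } x\in X,$$

with $C^1$ functions $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ and nonempty closed convex sets $C$ and $X$. Neither feasibility nor a constraint qualification is assumed.

Burke [6] gave a sequential quadratic programming (SQP) method for NLP, called the collaring method. Its search direction must achieve a fraction $\lambda<1$ of the largest reduction of the linearized violation that is available in a ball of radius $\rho$. Unlike the method of Burke and Han [7], it allows arbitrary convex sets, and its convergence theorem is the same for all of them. A bounded run has a stationary cluster point, and all its cluster points are stationary if the penalty parameters stay bounded [6, Corollary 8.4].

Later results leave a similar gap. Facchinei, Kungurtsev, Lampariello, and Scutari [13, Theorem 1] use Burke's subproblem for inequality constraints. They obtain one stationary cluster point in general, and use a constraint qualification to reach the others. Oztoprak and Byrd [16] show for a related method that infeasible cluster points are stationary, but in the degenerate feasible case they obtain only some stationary cluster point. Bolte and Pauwels [4] prove convergence of other SQP methods on semialgebraic programs, again under a constraint qualification. A related method for semidefinite constraints is studied in [14].

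One might expect the gap to close for polynomial data. We show that this depends on the shape of $C$.

- If $C$ and $X$ are polyhedral and $g$ is analytic, then every cluster point of a bounded run is stationary (Theorem 7.1).
- If $C$ has a single curved boundary point, then there are quadratic data on which a standard implementation approaches a cycle of period two through a nonstationary point (Theorem 4.1).

A closed convex semialgebraic set is either polyhedral or curved somewhere, so these results decide the question for all such sets $C$ (Corollary 7.2).

The cause of the cycle can be described briefly. When $g(x)$ follows a curved part of the boundary of $C$, its linearization follows a tangent and leaves the set. Short steps then remove only part of the linearized violation. The collar asks for more, and so it forces a long step, however close the iterate is to the solution.

The closest earlier examples known to us are of two kinds. Chamberlain [8] showed that SQP can cycle when penalty weights are allowed to decrease. Diehl, Jarre, and Vogelbusch [10] showed that conic constraints can destroy superlinear convergence when the matrices are positive definite and bounded. In our example the penalty parameters can be nondecreasing, and what is lost is stationarity.

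The positive results use several known ideas. The rescaled penalty function in Section 5 is standard and appears, for instance, in [4]. Andreani, Martínez, and Svaiter [1] used a Łojasiewicz inequality to control products of multipliers and violations in an augmented Lagrangian method. The computation along arcs in Section 6 is modeled on the usual proof of the Bochnak–Łojasiewicz inequality [3].

Section 2 recalls the method. Section 3 treats curved sets, and Section 4 constructs the cycle. Sections 5 and 6 bound the growth of the penalty parameter, and Section 7 gives the characterization. Section 8 describes a change of radius that repairs the method for curved semialgebraic sets.

We use the following notation.

- The symbol $|\cdot|$ stands for the given norms on $\mathbb R^n$ and $\mathbb R^m$, and distances are taken in these norms. The Euclidean norm is $\|\cdot\|$.
- $N(y\,|\,C)$ is the normal cone to $C$ at $y$, and $t_+:=\max\{t,0\}$.
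- $\varphi(x):=\operatorname{dist}(g(x)\,|\,C)$, $\ \ell(x;d):=\operatorname{dist}(g(x)+g'(x)d\,|\,C)$, and $P_\alpha:=f+\alpha\varphi$.
- $K$ denotes a positive constant that may change from line to line.

## 2. STATIONARY POINTS AND THE ALGORITHM

The following is equivalent to [6, Definition 2.8]; see [6, Proposition 3.4].

DEFINITION 2.1. A point $x\in X$ is *stationary* if it is one of the following:

(i) a *Kuhn–Tucker point*: $g(x)\in C$, and $-\nabla f(x)-g'(x)^Ty\in N(x|X)$ for some $y\in N(g(x)|C)$;

(ii) a *Fritz John point*: $g(x)\in C$, and $-g'(x)^Ty\in N(x|X)$ for some nonzero $y\in N(g(x)|C)$;

(iii) an *external stationary point*: $g(x)\notin C$, and $d=0$ minimizes $\ell(x;\cdot)$ on $X-x$.

The algorithm of [6, Section 7] starts from $x_0\in X$ and $\alpha_0>0$, and it stops if an iterate is stationary. Otherwise it selects $(\rho_i,\beta_i,\lambda_i,H_i)$ from a fixed compact set on which $0<\rho<\beta$, $0<\lambda<1$, and $H$ is symmetric positive definite. We call these *standard parameters*. It computes

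$$\kappa_i:=(1-\lambda_i)\varphi(x_i)+\lambda_i\min\{\ell(x_i;d): x_i+d\in X,\ |d|\le\rho_i\} \tag{2.2}$$

and $\theta_i:=\varphi(x_i)-\kappa_i$. The direction $d_i$ minimizes $\nabla f(x_i)^Td+\frac12d^TH_id$ over

$$D_i:=\{d: x_i+d\in X,\ |d|\le\beta_i,\ \ell(x_i;d)\le\kappa_i\}. \tag{2.3}$$

The new penalty parameter must satisfy the descent condition

$$\nabla f(x_i)^Td_i+d_i^TH_id_i\le\alpha_{i+1}\theta_i. \tag{2.4}$$

One takes $\alpha_{i+1}:=\alpha_i$ if this value satisfies (2.4). Otherwise

$$\alpha_{i+1}:=\max\{q_i,2\alpha_i\},\qquad q_i:=\frac{\nabla f(x_i)^Td_i+d_i^TH_id_i}{\theta_i}. \tag{2.5}$$

By (2.4), the predicted reduction satisfies

$$\pi_i:=-\nabla f(x_i)^Td_i+\alpha_{i+1}[\varphi(x_i)-\ell(x_i;d_i)]\ \ge\ d_i^TH_id_i. \tag{2.6}$$

The line search has constants $\gamma_1>0$, $0<\gamma_2<1$, and $0<\mu_1\le\mu_2<1$. It produces $\tau_i>0$ and $x_{i+1}:=x_i+\tau_id_i\in X$ with

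$$P_{\alpha_{i+1}}(x_{i+1})\le P_{\alpha_{i+1}}(x_i)-\mu_1\tau_i\pi_i. \tag{2.7}$$

In addition, either $\tau_i\ge\gamma_1$, or there is $\bar\tau_i\in(0,\tau_i/\gamma_2]$ with $x_i+\bar\tau_id_i\in X$ and

$$P_{\alpha_{i+1}}(x_i+\bar\tau_id_i)>P_{\alpha_{i+1}}(x_i)-\mu_2\bar\tau_i\pi_i. \tag{2.8}$$

Armijo backtracking from the unit step is an instance, with $\gamma_1=1$. A *run* is an infinite sequence generated in this way.

On a bounded run, the optimality of $d_i$ gives

$$(\nabla f(x_i)+H_id_i)^Td_i\le(\nabla f(x_i)+H_id_i)^Te\le K|e|\qquad\text{for all } e\in D_i. \tag{2.9}$$

If $\theta_i=0$, then $0\in D_i$, and (2.4) holds for every $\alpha_{i+1}$. Thus $q_i$ is needed only when $\theta_i>0$.

## 3. CURVED CONSTRAINT SETS

DEFINITION 3.1. The set $C$ is *curved* at $c\in C$ if there are $a,b\in\mathbb R^m$ such that

$$\lim_{t\downarrow0}\ t^{-2}\operatorname{dist}(c+t\xi a+t^2\zeta b\,|\,C)=(\xi^2-\zeta)_+\qquad\text{for all }(\xi,\zeta)\in\mathbb R^2. \tag{3.2}$$

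For each $t$ the function on the left is finite and convex in $(\xi,\zeta)$. The convergence in (3.2) is therefore uniform on bounded sets.

LEMMA 3.3. *Suppose that near $c$ we have $C=\{y\in\operatorname{aff}C:\psi(y)\le0\}$, where $\psi$ is $C^2$ on $\operatorname{aff}C$, $\psi(c)=0$, and $\psi'(c)\ne0$. If $\psi'(c)a=0$ and $\psi''(c)(a,a)>0$ for some $a$, then $C$ is curved at $c$, whatever the norm.*

*Proof.* Work in $\operatorname{aff}C$ with the induced norm. Scale $\psi$ so that $\psi'(c)$ has dual norm one, and scale $a$ so that $\psi''(c)(a,a)=2$. Choose $b$ with $|b|=1$ and $\psi'(c)b=-1$.

On shrinking neighborhoods of $c$, the function $\psi$ has Lipschitz constant $1+o(1)$ and decreases at rate $1+o(1)$ along $b$. Hence $\operatorname{dist}(y|C)=(1+o(1))\psi(y)_+$ as $y\to c$ in $\operatorname{aff}C$. Taylor's formula gives $\psi(c+t\xi a+t^2\zeta b)=t^2(\xi^2-\zeta)+o(t^2)$, and (3.2) follows. ∎

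PROPOSITION 3.4. *A nonempty closed convex semialgebraic set that is not polyhedral is curved at some point.*

*Proof.* Work again in $\operatorname{aff}C$. Let $\Sigma$ be the set of points near which the boundary of $C$ is a $C^2$ hypersurface. By semialgebraic stratification [2, Chapter 9], $\Sigma$ is dense in the boundary. It is semialgebraic, so it has finitely many connected components.

By convexity, the second fundamental form of $\Sigma$ is semidefinite. If it is nonzero somewhere, Lemma 3.3 applies.

Otherwise each component of $\Sigma$ lies in a supporting hyperplane, and these finitely many hyperplanes cover the boundary. Let $C'\supset C$ be the intersection of the corresponding half-spaces. A segment from an interior point of $C$ to a point of $C'\setminus C$ would cross the boundary of $C$ at a point lying on none of the hyperplanes. Hence $C=C'$ is polyhedral, contrary to assumption. ∎

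*Remark.* Lemma 3.3 also covers sets that are not semialgebraic, such as the exponential cone.

## 4. THE CYCLE

THEOREM 4.1. *Let $C$ be curved at $c$. Let $W\subset\mathbb R^m$ be a subspace with $W^\perp\cap N(c|C)=\{0\}$, for example $W=\mathbb R^m$. Put $n:=3+\dim W$ and $X:=\mathbb R^n$. Fix a norm on $\mathbb R^n$, a symmetric positive definite matrix $H$, and numbers $\lambda\in(0,1)$ and $\rho_*>0$.*

*Then there are a strongly convex quadratic $f$, a polynomial map $g$ of degree two, and a nonempty open set $U$ with the following property. Suppose that*

- *$x_0\in U$, $H_i=H$, $\lambda_i=\lambda$, and $\rho_*\le\rho_i\le\beta_i$;*
- *the $\alpha_{i+1}$ are any positive numbers satisfying (2.4);*
- *$\mu_1\le1/2$, and the unit step is taken whenever it satisfies (2.7).*

*Then the algorithm does not stop, and*

(1) *$\tau_i=1$ and $0<\varphi(x_{i+1})\le(1-\lambda)\varphi(x_i)$ for all $i$;*

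(2) *the odd iterates converge to the unique global solution of NLP;*

(3) *the even iterates converge to a feasible point $x^*$ that is neither a Kuhn–Tucker point nor a Fritz John point.*

*Proof.* A linear change of variables, applied also to the norm, reduces the problem to $H=I$. Write $x=(v_1,v_2,u,w)\in\mathbb R^3\times W$ and $s:=v_1+v_2$. With $a,b$ from (3.2), set

$$\begin{aligned}f(x)&:=\tfrac12\big[(1-\nu)v_1^2+v_2^2+u^2+\|w\|^2\big],\\ g(x)&:=c+s(1-ku)\,a+(\sigma s^2-9v_2^2)\,b+u\,w.\end{aligned} \tag{4.2}$$

Here $k>0$ is so large that $|(0,0,1/(2k),0)|<\rho_*$, and $\sigma,\nu\in(0,1)$ are chosen below. The origin is feasible and is the unique minimizer of $f$. Since $x-\nabla f(x)=(\nu v_1,0,0,0)$, the point $x_i+d_i$ is the Euclidean projection of $(\nu v_1,0,0,0)$ onto $x_i+D_i$.

*Choice of constants.* Define

$$\begin{gathered}z:=\frac{(1-\sigma)(\sigma-1+\lambda)}{2\sigma},\qquad S_0:=\sigma+z,\qquad r:=\frac{\nu(S_0+\nu)}2,\qquad E:=\frac{9(S_0-\nu)^2}4,\\ \varphi_1:=S_0^2\big((1-z)^2-\sigma\big)+E,\qquad \ell_1:=\big((1-z)r+zS_0\big)^2-\sigma(2S_0r-S_0^2)-E.\end{gathered} \tag{4.3}$$

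We claim that $\sigma>1-\lambda$ and $\nu$ can be chosen so that

$$0<r<1,\qquad \varphi_1<(1-\lambda)(1-\sigma),\qquad (1-\sigma)r^2<\ell_1<(1-\lambda)\varphi_1. \tag{4.4}$$

First take $\sigma=1-\lambda$ and $\nu=\sigma-2\eta$ with $0<\eta<\sigma/2$. Then $z=0$, $r=(\sigma-2\eta)(\sigma-\eta)$, and

$$\varphi_1=\lambda\sigma^2+9\eta^2,\qquad \ell_1=\lambda\sigma^3-\eta^2\big(9-(3\sigma-2\eta)^2\big).$$

Thus $0<r<1$ and $\ell_1<\lambda\sigma^3<\sigma\varphi_1$. As $\eta\to0$, the other two inequalities in (4.4) become $\lambda\sigma^2<\lambda\sigma$ and $\lambda\sigma^4<\lambda\sigma^3$. So (4.4) holds for small $\eta$. Now fix $\nu$ and increase $\sigma$ slightly. The strict inequalities persist, and we obtain $0<z<1/2$.

*The step away from the solution.* Let the current iterate be $x=(t,0,0,0)$ with $t>0$. All limits below are taken as $t\downarrow0$, with arbitrary admissible radii. By (3.2), $\varphi(x)/t^2\to1-\sigma$.

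For a step $d$, write the values of $s$ and $u$ at $x+d$ as $tS$ and $Z/k$. Then

$$g(x)+g'(x)d=c+t(S-Z)\,a+t^2\sigma(2S-1)\,b.$$

Hence $\ell(x;d)$ depends only on $(S,Z)$, and, uniformly on bounded sets,

$$\ell(x;d)/t^2\to\big[(S-Z-\sigma)^2+\sigma(1-\sigma)-2\sigma Z\big]_+.$$

The limit vanishes at $(S,Z)=(\sigma+\frac12,\frac12)$. For small $t$, this pair is reached by a step of norm less than $\rho_*$. So the minimum in (2.2) is $o(t^2)$, and $\kappa/t^2\to(1-\lambda)(1-\sigma)$.

Let $\Omega_t$ be the convex set of pairs $(S,Z)$ with $\ell(x;d)\le\kappa$. The limiting form of this constraint is

$$Z\ \ge\ z+\frac{(S-Z-\sigma)^2}{2\sigma}. \tag{4.5}$$

A pair satisfying (4.5) strictly lies in $\Omega_t$ for small $t$, and every limit of points of $\Omega_t$ satisfies (4.5).

Ignore the bound $|d|\le\beta$ for the moment. Among points with given $(S,Z)$, the one nearest to $(\nu t,0,0,0)$ is

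$$x'=\Big(\frac{t(S+\nu)}2,\ \frac{t(S-\nu)}2,\ \frac Zk,\ 0\Big).$$

Its squared distance is $Z^2/k^2+t^2(S-\nu)^2/2$. Let $(S_t,Z_t)$ minimize this expression over $\Omega_t$. Comparison with the strict solutions $(S_0+\varepsilon,z+\varepsilon)$ of (4.5) gives $\limsup|Z_t|\le z$.

The numbers $S_t$ remain bounded. Otherwise the segments joining $(S_t,Z_t)$ to a fixed strict solution would yield, in the limit, a half-line of solutions of (4.5) with constant $Z$, and there is no such half-line. The only solution of (4.5) with $Z\le z$ is $(S_0,z)$. Therefore $(S_t,Z_t)\to(S_0,z)$, and

$$x'\to x^*:=(0,0,z/k,0).$$

Since $|x^*|<\rho_*$, the omitted bound is satisfied for small $t$. The direction is thus $d=x'-x$. By (3.2),

$$\ell(x;d)/t^2\to(1-\lambda)(1-\sigma),\qquad \varphi(x')/t^2\to\varphi_1.$$

By (4.4), for small $t$ the number $\varphi(x')$ is positive and smaller than both $\ell(x;d)$ and $(1-\lambda)\varphi(x)$.

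*The step back.* At $x'$ consider $d':=-\nabla f(x')$, the unconstrained minimizer of the quadratic model. It leads to

$$x'+d'=(r_tt,0,0,0),\qquad r_t:=\nu(S_t+\nu)/2\to r.$$

Differentiating (4.2) gives

$$g(x')+g'(x')d'=c+t\big[(1-Z_t)r_t+Z_tS_t\big]a+t^2\big[\sigma(2S_tr_t-S_t^2)+\tfrac94(S_t-\nu)^2\big]b.$$

Hence $\ell(x';d')/t^2\to\ell_1$, while $\varphi(x'+d')/t^2\to(1-\sigma)r^2$ and $d'\to-x^*$. By (4.4), for small $t$,

$$0<\varphi(x'+d')<\ell(x';d')<(1-\lambda)\varphi(x'),\qquad |d'|<\rho_*. \tag{4.6}$$

The collar radius (2.2) at $x'$ is at least $(1-\lambda)\varphi(x')$. So $d'$ is feasible for the subproblem and is its solution.

*The line search.* In both steps the current point is infeasible and $\ell(x_i;d_i)<\varphi(x_i)$, so the algorithm does not stop. Both steps also satisfy $\varphi(x_i+d_i)\le\ell(x_i;d_i)$. Since $\nabla^2f\preceq I$, inequality (2.6) gives

$$P_{\alpha_{i+1}}(x_i+d_i)-P_{\alpha_{i+1}}(x_i)\le-\pi_i+\tfrac12\|d_i\|^2\le-\tfrac12\pi_i.$$

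The unit step is therefore accepted for every $\alpha_{i+1}$ satisfying (2.4).

*The starting set.* Choose $t_0>0$ so that all of the above holds, and $0<r_t\le(1+r)/2$, whenever $0<t<t_0$. Fix one of the points $x'$ just constructed. With $d'=-\nabla f(x')$, the conditions (4.6) and $0<\nu v_1<t_0$ are open conditions on $x'$. Let $U$ be a neighborhood on which they hold.

From any $x_0\in U$ the algorithm moves to a point $(t,0,0,0)$ with $0<t<t_0$. It then alternates between the two steps. This proves (1) and (2), and shows that the even iterates converge to $x^*$.

*The point $x^*$.* We have $g(x^*)=c\in C$. The derivative of $g$ with respect to $w$ at $x^*$ has range $W$. If $y\in N(c|C)$ and $g'(x^*)^Ty=0$, then $y\in W^\perp$, and so $y=0$. Thus $x^*$ is not a Fritz John point. Finally, $\partial g/\partial u=0$ and $\partial f/\partial u=z/k\ne0$ at $x^*$, so it is not a Kuhn–Tucker point. ∎

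EXAMPLE 4.7. Let $C=\{y\in\mathbb R^2:y_1^2\le y_2\}$. Use Euclidean norms, $H=I$, $\lambda=1/2$, and $\rho_i=1$. Take $c=0$, $a=(1,0)$, $b=(0,1)$, $W=\mathbb Rb$, $k=1$, $\sigma=3/5$, and $\nu=1/2$. The program is

$$\begin{aligned}&\text{minimize } \tfrac14v_1^2+\tfrac12(v_2^2+u^2+w^2)\\ &\text{subject to } \big((v_1+v_2)(1-u),\ \tfrac35(v_1+v_2)^2-9v_2^2+uw\big)\in C.\end{aligned}$$

Here $z=1/30$, $r=17/60$, $\varphi_1=0.174\ldots$, and $\ell_1=0.072\ldots$, so (4.4) holds. The iterates approach the origin and $(0,0,1/30,0)$ in turn.

*Remarks.* (1) No step is rejected, so a second-order correction triggered by rejection would never be used.

(2) The set of starting points is open, but we do not claim that the cycle survives perturbations of the data. The construction uses the Fritz John point at the origin, and it uses the agreement of $H$ with $\nabla^2f$ in all but one direction.

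## 5. THE GROWTH OF THE PENALTY PARAMETER

We now turn to positive results. In this section the parameters are standard, except that $\rho_i$ may be replaced by $\min\{\rho_i,\varphi(x_i)\}$. This variant is used in Section 8.

LEMMA 5.1. *Consider a bounded run, and let $x^*\in X$ be nonstationary. There are a neighborhood $V$ of $x^*$ and $\varepsilon>0$ such that $x_i\in V$ implies*

(1) *$|d_i|\ge\varepsilon$;*

(2) *$q_i\le1/\varepsilon$ if $\theta_i>0$;*

(3) *$\theta_i\ge\varepsilon$ if $\varphi(x^*)>0$.*

*Proof.* Suppose first that $\varphi(x^*)>0$. There is $e^*$ with $x^*+e^*\in X$ and $\ell(x^*;e^*)<\varphi(x^*)$. By convexity it can be taken as short as we like. The radii are bounded away from zero near $x^*$, so we may use $x^*+e^*-x_i$ in (2.2). This gives (3). Then (1) follows from $\theta_i\le|g'(x_i)d_i|$, and (2) follows because the numerator of $q_i$ is bounded.

Suppose next that $\varphi(x^*)=0$. Since $x^*$ is not a Fritz John point, Robinson's constraint qualification holds there. Apply Robinson's stability theorem [5, Theorem 2.87] to the linearized constraints, with the point of linearization as parameter. It shows that for all $x,x'\in X$ near $x^*$ there is $e$ with

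$$x+e\in X,\qquad \ell(x;e)=0,\qquad |x+e-x'|\le K\,\ell(x;x'-x). \tag{5.2}$$

Take $x=x'=x_i$. Then $|e|\le K\varphi(x_i)$. If $\theta_i>0$, convexity gives $(\theta_i/\varphi(x_i))e\in D_i$, and (2.9) yields (2).

Since $x^*$ satisfies the constraint qualification and is not a Kuhn–Tucker point, there is $e^*$ with $x^*+e^*\in X$, $\ell(x^*;e^*)=0$, and $\nabla f(x^*)^Te^*<0$. Shorten $e^*$ so that (5.2) applies to $x'=x^*+e^*$, $|e^*|<\inf_i\beta_i$, and

$$\sup_i\big[\nabla f(x^*)^Te^*+\tfrac12e^{*T}H_ie^*\big]<0.$$

By (5.2), the distance from $e^*$ to $D_i$ tends to zero as $x_i\to x^*$. The optimal value of the subproblem is therefore below a fixed negative number when $x_i$ is near $x^*$. This proves (1). ∎

PROPOSITION 5.3. *Consider a bounded run. If $\varphi(x_i)\to0$, assume that there is $\vartheta\in(0,1)$ such that*

$$q_i\le K\varphi(x_i)^{-\vartheta}\qquad\text{for all large } i \text{ with }\theta_i>0. \tag{5.4}$$

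*Then every cluster point of the run is stationary.*

*Proof.* Let $x^*$ be a nonstationary cluster point. Take $V$ and $\varepsilon$ from Lemma 5.1, and put $I:=\{i:x_i\in V\}$. This set is infinite, and $\inf_I\pi_i>0$ by (2.6).

Suppose that the penalty parameters are bounded. Then they are eventually equal to some $\alpha$, and (2.7) gives $\tau_i\to0$ along $I$. So (2.8) holds for large $i\in I$, with $\bar\tau_i\to0$. Uniform differentiability on bounded sets and the convexity of $\ell(x_i;\cdot)$ give

$$P_\alpha(x_i+\bar\tau_id_i)\le P_\alpha(x_i)-\bar\tau_i\pi_i+o(\bar\tau_i).$$

Together with (2.8), this yields $(1-\mu_2)\pi_i\le o(1)$, a contradiction.

Hence $\alpha_i\to\infty$. We claim that $\sum_{i\in I}\tau_i<\infty$. Put $f_*:=\inf_if(x_i)$ and

$$\Phi_i:=\varphi(x_i)+\frac{f(x_i)-f_*}{\alpha_{i+1}}.$$

By (2.7) and the monotonicity of $\alpha_i$,

$$0\le\Phi_{i+1}\le\Phi_i-\mu_1\tau_i\pi_i/\alpha_{i+1}.$$

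Since $\Phi_i-\varphi(x_i)\to0$, the sequence $\varphi(x_i)$ converges, and its limit is $\varphi(x^*)$.

If $\varphi(x^*)>0$, then $\pi_i/\alpha_{i+1}\ge\theta_i-K/\alpha_{i+1}\ge\varepsilon/2$ for large $i\in I$. The claim follows in this case.

If $\varphi(x^*)=0$, then (5.4) applies. At each large index at which the parameter increases, (2.5) gives $\alpha_{i+1}\le2q_i\le K\varphi(x_i)^{-\vartheta}$. Consequently

$$(\alpha_{i+1}-\alpha_i)\varphi(x_i)\le K\alpha_{i+1}^{\,1-1/\vartheta}.$$

Each increase at least doubles the parameter, so these terms have a finite sum. Summing

$$P_{\alpha_{i+1}}(x_{i+1})\le P_{\alpha_i}(x_i)+(\alpha_{i+1}-\alpha_i)\varphi(x_i)-\mu_1\tau_i\pi_i$$

gives $\sum_i\tau_i\pi_i<\infty$, which proves the claim.

The steps that begin in $V$ thus have finite total length. Since $x^*$ is a cluster point, the iterates eventually stay in $V$. By Lemma 5.1(2) the penalty parameters are then bounded, a contradiction. ∎

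## 6. SHORT STEPS IN THE MODIFIED CONSTRAINT REGION

In view of (2.9), a bound of the form (5.4) can be obtained by finding a short vector in $D_i$.

DEFINITION 6.1. The constraints have the *short step property* if for every compact cube $Q\subset\mathbb R^n$ and every $\eta\in(0,1)$ there are $K,\gamma,\delta>0$ such that each $x\in Q\cap X$ with $0<\varphi(x)\le\delta$ admits a vector $e$ with

$$x+e\in X,\qquad |e|\le K\varphi(x)^\gamma,\qquad \ell(x;e)\le\eta\varphi(x).$$

Call a set or a map *definable* if it is described by a first-order formula over $\mathbb R$ involving polynomials and restrictions of analytic functions to compact cubes. We use three facts [11, 12].

- A definable subset of $\mathbb R$ is a finite union of points and intervals.
- A definable family of nonempty sets has a definable selection.
- If $\xi:(0,s_0)\to\mathbb R^n$ is bounded and definable, then for some integer $p\ge1$ the map $t\mapsto\xi(t^p)$ agrees, for small $t>0$, with a map analytic near $0$.

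LEMMA 6.2. *Let $Y\subset\mathbb R^n$ be bounded and definable, and let $v:Y\to(0,\infty)$ and $R:Y\to[0,1]$ be definable. Suppose that $R(x(t))=O(t)$ as $t\downarrow0$ whenever $x(\cdot)$ is analytic near $0$ and, for some integer $p\ge1$, satisfies $x(t)\in Y$ and $v(x(t))=t^p$ for small $t>0$. Then there are $K,\gamma>0$ such that $R\le Kv^\gamma$ wherever $v$ is small enough.*

*Proof.* We may assume that $\inf v=0$, so that $v(Y)$ contains an interval $(0,s_0)$. For $s$ in this interval let $M(s):=\sup\{R(x):v(x)=s\}$. Select definably $\xi(s)\in Y$ with $v(\xi(s))=s$ and $R(\xi(s))\ge M(s)/2$. For a suitable $p$ the hypothesis applies to $x(t)=\xi(t^p)$. Hence $M(s)=O(s^{1/p})$. ∎

Let $F$ be the feasible set of NLP. An *error bound with exponent $\gamma$* holds at $\bar x\in F$ if $\operatorname{dist}(x|F)\le K\varphi(x)^\gamma$ for all $x\in X$ near $\bar x$.

PROPOSITION 6.3. *The short step property holds in each of the following cases:*

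(1) *$C$ and $X$ are polyhedral and $g$ is analytic;*

(2) *$C$ and $X$ are semialgebraic and $g$ is affine;*

(3) *$g'$ is locally Lipschitz, and an error bound with exponent greater than $1/2$ holds at each feasible point.*

*Proof.* (1) Describe $C$ by finitely many inequalities $a_j^Ty\le b_j$, and describe $X$ by finitely many affine inequalities $h_l(x)\le0$. By Hoffman's theorem [15], the distance to a nonempty polyhedron is bounded above and below by constant multiples of the largest violation of its inequalities. Put

$$c_j:=a_j^Tg-b_j,\qquad v:=\max_j(c_j)_+,\qquad Y:=\{x\in Q\cap X:v(x)>0\}.$$

Given $\eta'>0$, define

$$R(x):=\min\Big\{1,\ \inf\{\|e\|: x+e\in X,\ c_j(x)+c_j'(x)e\le\eta'v(x)\text{ for all } j\}\Big\}.$$

It suffices to verify the hypothesis of Lemma 6.2 for every $\eta'$.

Let $x(t)$ be an analytic arc in $Y$ with $v(x(t))=t^p$, and set

$$e(t):=-\frac tp\,\dot x(t).$$

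Let $\chi$ be any of the functions $c_j$ and $h_l$, and write $\chi(x(t))=\sum_k\chi_kt^k$. Then

$$\chi(x(t))+\chi'(x(t))e(t)=\sum_k\Big(1-\frac kp\Big)\chi_kt^k. \tag{6.4}$$

We have $\chi(x(t))\le t^p$ for small $t>0$. If the first nonzero coefficient has index less than $p$, it is therefore negative, and (6.4) is negative for small $t$. Otherwise (6.4) is $O(t^{p+1})$.

Thus $e(t)$ violates each linearized inequality by at most $O(t^{p+1})$. By Hoffman's theorem, a change of $O(t^{p+1})$ in $e(t)$ puts $x(t)+e(t)$ in $X$. The remaining violations are still $O(t^{p+1})$, which is less than $\eta't^p$ for small $t$. Hence $R(x(t))=O(t)$.

(2), (3) If $Q\cap F$ is empty, then $\varphi$ is bounded away from zero on $Q\cap X$, and there is nothing to prove. Otherwise let $x+e$ be a point of $F$ nearest to $x$.

In case (2) we use Łojasiewicz's inequality [2, Section 2.6]. If $\chi_1,\chi_2$ are continuous semialgebraic functions on a compact semialgebraic set and $\chi_1$ vanishes wherever $\chi_2$ does, then $|\chi_1|\le K|\chi_2|^\gamma$ for some $\gamma>0$. Apply this on $Q\cap X$ to the Euclidean distances from $x$ to $F$ and from $g(x)$ to $C$. We obtain $|e|\le K\varphi(x)^\gamma$. Also $\ell(x;e)=0$, because $g$ is affine.

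In case (3), compactness gives a single $\gamma>1/2$ such that $|e|\le K\varphi(x)^\gamma$ when $\varphi(x)$ is small. Then $\ell(x;e)\le K|e|^2\le K\varphi(x)^{2\gamma}=o(\varphi(x))$. ∎

## 7. CONVERGENCE

THEOREM 7.1. *Let $f$ be $C^1$, and let one of the three conditions of Proposition 6.3 hold. Then every cluster point of every bounded run with standard parameters is stationary.*

*Proof.* By Proposition 5.3 it suffices to prove (5.4) when $\varphi(x_i)\to0$. Apply the short step property to a cube containing the run, with $\eta:=1-\sup_i\lambda_i$. We may assume $\gamma<1$.

For large $i$ with $\varphi(x_i)>0$, the resulting vector $e_i$ has $|e_i|\le\rho_i$ and

$$\ell(x_i;e_i)\le\eta\varphi(x_i)\le(1-\lambda_i)\varphi(x_i)\le\kappa_i.$$

Hence $e_i\in D_i$ and $\theta_i\ge\lambda_i(1-\eta)\varphi(x_i)$. Now (2.9) gives $q_i\le K\varphi(x_i)^{\gamma-1}$. ∎

COROLLARY 7.2. *Let $C\subset\mathbb R^m$ be nonempty, closed, convex, and semialgebraic. Consider runs with standard parameters and $X=\mathbb R^n$. For any choice of norms, the following are equivalent:*

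(a) *$C$ is polyhedral.*

(b) *For every $n$, every $C^1$ function $f$, and every analytic $g$, all cluster points of all bounded runs are stationary.*

(c) *The same conclusion holds for $n=m+3$, every strongly convex quadratic $f$, and every polynomial map $g$ of degree at most two.*

*Proof.* Theorem 7.1 shows that (a) implies (b), and (b) contains (c). If (a) fails, then $C$ is curved at some point by Proposition 3.4. Theorem 4.1, with $W=\mathbb R^m$, the update (2.5), and Armijo backtracking, shows that (c) fails. ∎

*Remarks.* (1) By case (2) of Proposition 6.3, the degree two in Theorem 4.1 is the least possible for semialgebraic $C$.

(2) The exponent in case (3) is also sharp. The feasible set of Example 4.7 is $\{\psi\le0\}$, where

$$\psi=s^2(1-u)^2-\tfrac35s^2+9v_2^2-uw.$$

The only critical point of $\psi$ is the origin, and the Hessian there is nonsingular. On bounded sets, therefore, $\sqrt{\psi_+}\le K\|x\|\le K\|\nabla\psi\|$. So the gradient of $\sqrt\psi$ is locally bounded away from zero on $\{\psi>0\}$. From a point $x$ near the feasible set, a steepest descent curve of $\sqrt\psi$ reaches that set within length $K\sqrt{\psi(x)_+}\le K\sqrt{\varphi(x)}$. An error bound with exponent $1/2$ thus holds at every feasible point, and the method nevertheless cycles.

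(3) Example 4.7 can be posed with the single polynomial inequality $\psi\le0$. In that form Theorem 7.1 applies. The objective and the feasible set are unchanged, so the cycle comes from keeping the curved set in the subproblem.

(4) We do not classify nonpolyhedral sets $X$. Nor do we treat those sets $C$, necessarily not semialgebraic, that are neither polyhedral nor curved anywhere.

## 8. A SHRINKING RADIUS

The long step in Section 4 is forced because (2.2) looks a fixed distance ahead. Radii that adapt to the state of the constraints have been used elsewhere, for example for the normal step in [9]. A simple rule of this kind removes the obstruction, with no change to the bounds $\beta_i$.

THEOREM 8.1. *Let $C$, $X$, and the norm on $\mathbb R^m$ be semialgebraic. Let $f$ be $C^1$ and let $g$ be analytic. Use standard parameters, but replace $\rho_i$ in (2.2) by $\min\{\rho_i,\varphi(x_i)\}$. Then every cluster point of every bounded run is stationary.*

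*Proof.* Again we verify (5.4) when $\varphi(x_i)\to0$. Let $Q$ be a cube containing the run, and put $Y:=\{x\in Q\cap X:\varphi(x)>0\}$. Choose $\varepsilon>0$ so that $\|e\|\le\varepsilon$ implies $|e|\le1$. The functions

$$\Theta(x):=\varphi(x)-\min\{\ell(x;e):x+e\in X,\ \|e\|\le\varepsilon\varphi(x)\},\qquad R:=\min\{1,\varphi^2/\Theta\}$$

are definable on $Y$. Here $R:=1$ where $\Theta=0$.

Let $x(t)$ be an analytic arc in $Y$ with $\varphi(x(t))=t^p$. For a small constant $h\in(0,1)$, the vector $e:=x(t-ht^p)-x(t)$ satisfies $\|e\|\le\varepsilon t^p$ and $x(t)+e\in X$. Moreover,

$$\ell(x(t);e)\le(t-ht^p)^p+O(t^{2p})\le t^p-ht^{2p-1}+O(t^{2p}).$$

Hence $\Theta(x(t))\ge ht^{2p-1}/2$ for small $t$, and $R(x(t))=O(t)$. By Lemma 6.2 there is $\gamma\in(0,1)$ such that $\varphi^2/\Theta\le K\varphi^\gamma$ wherever $\varphi$ is small on $Y$.

For large $i$ the radius in (2.2) equals $\varphi(x_i)$. If this is positive, then $\theta_i\ge\lambda_i\Theta(x_i)$, and a minimizer in (2.2) is an element of $D_i$ of norm at most $\varphi(x_i)$. By (2.9),

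$$q_i\le K\varphi(x_i)/\Theta(x_i)\le K\varphi(x_i)^{\gamma-1}.$$

Proposition 5.3 completes the proof. ∎
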